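# Multi-Round Rewriting with a Finite Context Window: Expressibility, Round Complexity and Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of multi-round reasoning of Xu et al. (2025), each token is generated from the last $k$ input tokens and the last $k$ output tokens, and each round rewrites the previous round's draft. Such a model has no hidden state. We ask how many rounds it needs to imitate a finite automaton.

We show that two rounds with window $O(\log n)$ compute every lossless $n$-state transduction, at all lengths and without scratch tokens. In the worst case, neither the number of rounds nor the order of the window can be reduced. Tasks that erase information behave differently. A five-state task needs $\Omega(T/k)$ rounds on inputs of length $T$, and $O(T/k)$ rounds suffice for every finite-state task once $k$ exceeds a constant multiple of $\log T$. For large vocabularies, the lower bound survives any fixed number of scratch tokens. Finally, over three or more tokens, $R+1$ rounds are strictly more expressive than $R$ rounds, however large a finite window the latter may use.

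## 1 Introduction

A writer revising a long document sees only a few lines at a time. Anything needed from earlier pages must be remembered or left in the text. Self-refinement (Madaan et al., 2023) puts a language model with a sliding window in a similar position, except that the text is its only memory.

Xu et al. (2025) formalize this setting with a context made of two aligned windows, one on the input and one on the output. They argue that repeated rounds approximate a Turing machine, with a number of rounds that grows with its running time. They do not ask whether this growth is necessary. The most basic test case is a finite automaton, which needs only a few bits of memory:

> Can a fixed number of rounds with a fixed window compute every finite-state transduction?

There are good reasons to expect so. A round reads its own output, so it can carry information arbitrarily far. For example, one round computes prefix parity. If drafts had a spare bit at every position, one round could write down the automaton's state and a second could use it. The difficulty is that drafts are written in essentially the same vocabulary as the text, which may already fill every position.

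We begin by showing that a full text is not in itself an obstacle. The state can be kept in the relation between consecutive drafts, and this gives two rounds for every lossless task. Next, we show that erasure is an obstacle, so the answer to the question is no. For certain tasks, if one round loses information, the preceding round must also lose some within $k+O(1)$ further tokens. Since the input has lost nothing, $R$ rounds fail within $R(k+O(1))$ tokens. Finally, we use this mechanism to separate every number of rounds from the next.

**Contributions.**

- **Expressibility.** Two rounds with a logarithmic window compute every automaton in which no state sends more than half of its inputs to one output. Both parameters are optimal, the window up to a factor depending on the vocabulary.
- **Round complexity.** The worst-case number of rounds for a fixed finite-state task is $\Theta(T/k)$, for $k$ between a constant multiple of $\log T$ and $T$. This holds for every vocabulary of at least two tokens. The lower bound allows absolute positions and unlimited computation inside the window.
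- **Hierarchy.** For vocabularies of at least three tokens, every additional round computes new tasks.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4, 5 and 6 state the three groups of results, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Works

### 2.1 Theory of Multi-Round Generation

**Universality.** Transformers can simulate general computations when they may generate long intermediate texts (Merrill and Sabharwal, 2024; Li and Wang, 2025). In those constructions the intermediate text has room for the machine's state. Our drafts have the length of the input.

**Learnability.** Joshi et al. (2025), Hanneke et al. (2026) and Li (2026) study the sample complexity of auto-regressive generation when the target is realizable. Our question is which targets are realizable.

**Revision.** The closest recent result is due to Zhang et al. (2026). They show that a diffusion language model with revision samples a uniform word, together with its membership bit for a regular language, in two rounds. Their proof, like ours, relabels inputs by state-dependent maps. Their model sees the whole sequence and chooses the word itself. Ours must transform an arbitrary given word through a window.

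### 2.2 Machines without Hidden State

**Finite-memory machines.** A single round is a finite-memory machine in the classical sense (Gill, 1962). It is classical that some automata are not of this kind, and Lemma 3.3 restates the standard criterion. Siegelmann et al. (1997) show that the neural version of these machines simulates general machines with a slowdown. Related strictly local functions are studied in phonology (Chandlee et al., 2015; Lambert and Heinz, 2023). The decomposition theorem of Krohn and Rhodes (1965) writes every automaton as a cascade of simple ones, but lets the intermediate alphabets grow. We know of no earlier determination of how many finite-memory machines must be composed when the alphabet is fixed and there is no slowdown.

**Computing in occupied memory.** Using memory that is already full is the idea behind catalytic computation (Buhrman et al., 2014); see also Cook et al. (2025) on in-place computation. Relabelling transitions so that the labels reveal the state is the idea behind road colouring (Adler et al., 1977). Our upper bounds draw on both ideas.

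## 3 Preliminary

Let $\Sigma$ be the vocabulary of the task and $\Gamma\supseteq\Sigma$ that of the drafts. Write $\sigma=|\Sigma|\ge2$ and $\gamma=|\Gamma|=\sigma+e$, so that there are $e$ *scratch tokens*. The main case is $e=0$. We take $\Sigma=\{0,\dots,\sigma-1\}$ and write $x_a^b=x_a\cdots x_b$.

**Definition 3.1 (Round).** A *round with window $k\ge1$* is a length-preserving map $g:\Gamma^*\to\Gamma^*$ such that $y=g(x)$ satisfies

$$y_t=h\big(x_{\max(1,t-k+1)}^{t},\;y_{\max(1,t-k)}^{t-1}\big)$$

for some rule $h$. In a *position-aware* round, $h$ may also depend on $t$. Rounds $g_1,\dots,g_R$ *compute* $f$ if $g_R\circ\dots\circ g_1=f$ on $\Sigma^*$. They compute $f$ *up to length $T$* if this holds on words of length at most $T$.

This is the context of Xu et al. after dropping their first output token, which sees nothing, and renumbering. As in their error analysis, different rounds may use different rules. Rounds are not position-aware unless we say so.

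**Definition 3.2 (Task).** An *$n$-state task* is the function $f$ computed by a Mealy machine $M=(Q,q_0,\delta,\lambda)$ with $|Q|=n$. In state $q$, on input $a\in\Sigma$, the machine writes $\lambda(q,a)\in\Sigma$ and moves to $\delta(q,a)$.

A state $q$ is *light* if every fibre of $\lambda(q,\cdot)$ has size at most $\gamma/2$, and *heavy* otherwise. The task is *lossless* if every $\lambda(q,\cdot)$ is a permutation.

**Residuals.** If $K$ is a composition of rounds, its *residual* at a word $v$ is the map $K|_v$ defined by $K(vs)=K(v)\,K|_v(s)$.

**Lemma 3.3.**

(a) *Let $g$ be a position-aware round with window $k$, and let $|v|=|v'|\ge k$. If $v,v'$ agree in their last $k$ tokens, and so do $g(v),g(v')$, then $g|_v=g|_{v'}$.*

(b) *Suppose that any two runs of a possibly partial Mealy machine that agree in their last $k-1$ input–output pairs end in the same state. Then the machine agrees on its domain with a round of window $k$.*

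See Appendix A for the proof.

## 4 Expressibility

### 4.1 Two Rounds Suffice when All States Are Light

We split a machine into an encoder, which turns the input into a draft, and a decoder, which turns the draft into the output. Each must recover its state from the two texts that it sees.

**Lemma 4.1 (Frame code).** *Let $M$ have at most $n$ states, and put $B=4\lceil4\gamma\ln(\gamma n)\rceil$. There are an encoder and a partial decoder that move through the same finite set of configurations, each of which determines the current state of $M$. For each state $q$, there is a starting configuration from which their composition gives the output of $M$ from $q$.*

*Consider two such runs, and a stretch of $2B$ steps in each on which the drafts agree. The stretches end in the same configuration if either*

1. *the inputs agree on them, or*
2. *the outputs agree on them and every step in them starts in a light state.*

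*Moreover, every stretch of $B$ steps contains a step whose draft token equals its input token.*

The encoder keeps a list of other histories that could explain the visible tokens. Hall's theorem provides a relabelling that refutes a fixed fraction of the list, whichever token arrives next. The proof is in Appendix B.

**Theorem 4.2 (Two rounds).** *An $n$-state task whose states are all light is computed by two rounds with window $2B+1=O(\gamma\log(\gamma n))$. This covers every lossless task when $e=0$, and every task when $\gamma\ge2\sigma$.*

The theorem follows by applying Lemma 3.3(b) to the encoder and to the decoder.

### 4.2 The Rounds and the Window Are Optimal

**Proposition 4.3.**

(a) *Some lossless task is not computed by one position-aware round with any window.*

(b) *For every $n\ge2$, some lossless task with at most $n$ states requires $k>\log_\gamma(n/2)$, whatever the number of rounds.*

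Thus, for lossless tasks over a fixed vocabulary, rounds beyond the second reduce the worst-case window by at most a constant factor. See Appendix C for the proof.

## 5 Round Complexity

### 5.1 $O(T/k)$ Rounds Always Suffice

**Theorem 5.1 (Upper bound).** *Let $f$ be an $n$-state task, and put $B=4\lceil4\gamma\ln(2\gamma nT)\rceil$. If $k\ge12B+4$, then $2\lceil4T/k\rceil$ rounds with window $k$ compute $f$ up to length $T$.*

The construction rewrites one block at a time, starting from the end of the text. The untouched prefix carries the state to the current block. See Appendix D for the proof.

### 5.2 A Five-State Task Needs $\Omega(T/k)$ Rounds

Read a binary text as a stream of packets. A packet has a header $0^i1$, followed by a payload of one token if $i$ is even and three tokens if $i$ is odd. The *packet task* replaces the headers by zeros and keeps the payloads. Its machine starts in $S_0$:

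| State | Output | Next state on 0 | Next state on 1 |
|---|---|---|---|
| $S_0$ | $0$ | $S_1$ | $E_1$ |
| $S_1$ | $0$ | $S_0$ | $E_3$ |
| $E_3$ | the input | $E_2$ | $E_2$ |
| $E_2$ | the input | $E_1$ | $E_1$ |
| $E_1$ | the input | $S_0$ | $S_0$ |

**Theorem 5.2 (Lower bound).** *Let $\Gamma=\Sigma=\{0,1\}$. Any $R$ position-aware rounds with window $k$ err on the packet task for some input of length at most $R(k+8)$.*

Suppose that the later rounds cannot tell whether the next token belongs to a header or a payload. Then the draft token is entirely spent on the output, and it cannot resolve the doubt. As long as the output is zero, the round that writes this draft has nowhere to keep its state. The proof, in Appendix E, uses this to pass the same doubt to the preceding draft.

### 5.3 Larger Vocabularies and Scratch Tokens

Language models have large vocabularies and reserve some special tokens. Neither feature removes the obstruction.

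**Theorem 5.3 (Lower bound with scratch tokens).** *Suppose $\sigma\ge2(e+1)^3+(e+1)$. There are a finite-state task $f$ and a constant $C$, depending only on $\sigma$ and $e$, such that any $R$ position-aware rounds with window $k$ err on $f$ for some input of length at most $R(k+C)$.*

The proof is in Appendix F. For $e=0$ the hypothesis is $\sigma\ge3$, so Theorems 5.2 and 5.3 together cover every vocabulary. For their tasks, and $k$ as in Theorem 5.1, the least number $R^*$ of rounds needed up to length $T$ satisfies

$$\frac{T}{k+C}<R^*\le\frac{8T}{k}+2,$$

with $C=8$ for the packet task. In particular, no finite number of rounds with finite windows computes these tasks at all lengths.

## 6 Hierarchy

### 6.1 Every Additional Round Adds Power

Let $\mathcal W_R$ be the class of tasks computed at all lengths by $R$ rounds with some finite window.

**Theorem 6.1 (Strict hierarchy).** *Let $\sigma\ge3$ and $e=0$. For every $m\ge1$, some finite-state task is computed by $2m$ rounds, but not by fewer than $m$ position-aware rounds with any window. Consequently,*

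$$\mathcal W_1\subsetneq\mathcal W_2\subsetneq\mathcal W_3\subsetneq\cdots.$$

See Appendix G for the proof. By Theorem 4.2, the same hierarchy restricted to lossless tasks stops at its second level.

### 6.2 Errors Recur along the Text

**Corollary 6.2.** *For the tasks of Theorems 5.2 and 5.3, and any $R$ position-aware rounds with window $k$, some infinite input splits into segments of length at most $R(k+2C)$, each containing a wrongly generated token.*

Hence a worst-case token error rate of at most $\varepsilon$ requires $R(k+2C)\ge1/\varepsilon$. This is an approximation error, so further training cannot remove it. See Appendix H for the proof.

## 7 Conclusion

**Findings.** Two rounds with a logarithmic window can replace the hidden state of any lossless automaton. For automata that erase, the product of rounds and window may have to grow linearly with the text, and this rate is tight for windows of at least logarithmic size.

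**Practical Insights.** Within this model, the order of edits matters. Reversible edits can be made throughout the text at once. Destructive edits can always be made from the end backwards, so that the text needed to locate them is still present.

**Limitations.** Our rounds preserve length and do not read ahead, and the lower bounds use both properties. The bounds concern worst-case inputs. The upper bounds allow arbitrary rules on the window, and we do not bound the size of a Transformer implementing them. We have not proved Theorem 6.1 for $\sigma=2$. The least number of scratch tokens that makes every task computable in finitely many rounds lies between order $\sigma^{1/3}$ and $\sigma$, and we leave its value open.

## References

- R. Adler, L. Goodwyn and B. Weiss. Equivalence of topological Markov shifts. *Israel J. Math.*, 1977.
- H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
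- J. Chandlee, R. Eyraud and J. Heinz. Output strictly local functions. *MoL*, 2015.
- J. Cook, S. Ghentiyala, I. Mertz, E. Pyne and N. Sheffield. The structure of in-place space-bounded computation. arXiv:2510.12005, 2025.
- A. Gill. *Introduction to the Theory of Finite-State Machines*. McGraw-Hill, 1962.
- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Trans. AMS*, 1965.
- D. Lambert and J. Heinz. An algebraic characterization of total input strictly local functions. *SCiL*, 2023.
- Q. Li and Y. Wang. Constant bit-size Transformers are Turing complete. *NeurIPS*, 2025.
- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
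- A. Madaan et al. Self-Refine: iterative refinement with self-feedback. *NeurIPS*, 2023.
- W. Merrill and A. Sabharwal. The expressive power of Transformers with chain of thought. *ICLR*, 2024.
- H. Siegelmann, B. Horne and C. L. Giles. Computational capabilities of recurrent NARX neural networks. *IEEE Trans. Systems, Man, and Cybernetics B*, 1997.
- C. Xu, D. Liu, J. Li, A. Nassereldine, Z. Li and J. Xiong. Towards understanding multi-round large language model reasoning: approximability, learnability and generalizability. arXiv, March 2025.
- J. Zhang, C. Liang, H. Jiang, B. Yuan and J. Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.

## A Proof of Lemma 3.3

(a) Append the same word to $v$ and $v'$. By induction, the rule sees the same position and context at every new step, so it writes the same token.

(b) At time $t<k$, the context contains the whole input so far, and its length shows this. At time $t\ge k$, it contains the current input and the preceding $k-1$ input–output pairs, which determine the state. In both cases the context determines the machine's next output. Define $h$ accordingly, and arbitrarily on contexts that never occur. ∎

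## B Proof of Lemma 4.1

### B.1 One Step

Put $\mu=\lfloor\gamma/2\rfloor$ and $\theta=\mu/(\mu+1)$, so that $1/2\le\theta\le1-1/\gamma$.

**Lemma B.1.** *Let $\varphi:\Sigma\to\Sigma$ be a map, and let $\psi_1,\dots,\psi_N$ be partial maps from $\Gamma$ to $\Sigma$. Suppose all their fibres have size at most $\mu$. There is an injection $\alpha:\Sigma\to\Gamma$ such that, for every $a$, at most $\theta N$ indices $i$ satisfy $\psi_i(\alpha(a))=\varphi(a)$.*

*Proof.* Let $Y_b$ be the set of $y\in\Gamma$ such that $\psi_i(y)=b$ for more than $\theta N$ indices. At most $\mu N=(\mu+1)\theta N$ pairs $(i,y)$ satisfy $\psi_i(y)=b$, so $|Y_b|\le\mu$. The sets $Y_b$ are disjoint because $\theta\ge1/2$.

We need distinct representatives of the sets $\Gamma\setminus Y_{\varphi(a)}$, $a\in\Sigma$. By Hall's theorem, it suffices that any $r$ of these sets have a union of size at least $r$. If the corresponding inputs share one value of $\varphi$, then $r\le\mu\le\gamma-\mu$, and the union has at least $\gamma-\mu$ elements. Otherwise the union is $\Gamma$. ∎

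### B.2 The Encoder and the Decoder

Order the states of $M$, put $A=B/4$, and divide each run into *frames* of $B$ steps. A configuration is a pair $(q,v)$, where $q$ is the state at the start of the frame and $v$ is the draft written so far in it.

We will assign injections $\alpha_{q,v}:\Sigma\to\Gamma$. The pair $(q,v)$ is *valid* if some word $u$ of length $|v|$ satisfies $v_i=\alpha_{q,v_1^{i-1}}(u_i)$ for all $i$. This $u$ is unique, and the *current state* is $q'=\delta(q,u)$.

On input $a$, the encoder writes $y=\alpha_{q,v}(a)$. On input $y$, the decoder writes $\lambda(q',\alpha_{q,v}^{-1}(y))$. Both move to $(q,vy)$, or start a new frame at state $\delta(q',a)$ if the frame is complete. Their composition simulates $M$ for any choice of injections.

We choose the injections by lexicographic induction on $(|v|,q)$. For $|v|<2A$, use the inclusion $\Sigma\subseteq\Gamma$. This gives the last assertion of the lemma.

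For $|v|\ge2A$, a *rival* is a pair $(s,p)$, with $p\in Q$, such that either $1\le s\le2A$, or $s=0$ and $p<q$. It represents a run whose frame began $s$ steps later, in state $p$. Its configuration is $(p,v_{s+1}^{|v|})$, which precedes $(q,v)$ in the induction.

Keep a list of rivals, reset to all rivals when $|v|=2A$ and when $|v|=3A$. Before each step, discard the rivals whose configurations are invalid. For a remaining rival, write $\beta$ for its injection and $p'$ for its current state.

- **Third quarter, $2A\le|v|<3A$.** Choose $\alpha_{q,v}$ by Lemma B.1, with $\varphi$ the identity and one map $\psi=\beta^{-1}$ per rival.
- **Last quarter, $3A\le|v|<4A$.** If $q'$ is heavy, use the inclusion and discard all rivals. Otherwise discard the rivals with $p'$ heavy, and apply Lemma B.1 with $\varphi=\lambda(q',\cdot)$ and $\psi=\lambda(p',\beta^{-1}(\cdot))$.

After input $a$, keep only the rivals with $\psi(\alpha_{q,v}(a))=\varphi(a)$. The list is a function of the configuration, so the definition is consistent. At the end of either quarter, its size is at most

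$$(2A+1)n\,\theta^A\le(2A+1)n\,(\gamma n)^{-4}<1.$$

For the last inequality, put $r=\gamma n\ge2$ and use $(2A+1)n\le8r\ln r+3r/2<r^4$.

### B.3 Recovering the Configuration

Align the two stretches. Name the runs so that the frames of the second begin $s$ steps after those of the first, with $0\le s\le2A$. The first run has a complete frame within its stretch.

If $s=0$ and the runs begin this frame in the same state, their configurations agree there. They then agree to the end, because the drafts agree. If $s=0$ and the states differ, name the runs so that the first has the larger state.

In every remaining case, the second run is a rival of the first, with a valid configuration throughout the second half of this frame. Under condition 1, it stays on the list through the third quarter. Under condition 2, it stays on the list through the last quarter. Both are impossible, since these lists end empty. ∎

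## C Proof of Proposition 4.3

(a) Let $y_1=x_1$ and $y_t=x_t+x_1x_{t-1}\pmod\sigma$ for $t\ge2$. This task is finite-state and lossless. The inputs $0^{k+2}$ and $10^{k+1}$ give $0^{k+2}$ and $110^k$. Both the inputs and the outputs agree in their last $k$ tokens. But the continuation $10$ gives $10$ in the first case and $11$ in the second, contrary to Lemma 3.3(a).

(b) By Bertrand's postulate, there is a prime $p$ with $n/2<p\le n$. Let $f$ add $1$ modulo $\sigma$ at positions divisible by $p$, and copy elsewhere.

Suppose a round receives an infinite input with eventual period $P$. Its last $k$ outputs, sampled every $P$ steps, eventually evolve under a fixed map on $\Gamma^k$. Its output therefore has eventual period $Pr$ for some $r\le\gamma^k$.

Starting from $0^\infty$, any number of rounds thus produces an eventual period whose prime factors are at most $\gamma^k$. Every eventual period of $f(0^\infty)$ is divisible by $p$. Hence $\gamma^k\ge p$. ∎

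## D Proof of Theorem 5.1

Put $L=\lfloor(k-1-6B)/2\rfloor\ge k/4$, and divide the first $T$ positions into $\lceil T/L\rceil$ blocks of length at most $L$. Stage $i$ simulates $M$ to the end of block $i$. It writes the output of $M$ in that block and copies everywhere else. Applying the stages in decreasing order of $i$ computes $f$ up to length $T$, since each stage finds its block and all earlier blocks unchanged.

A stage has at most $nT+1\le2nT$ states. Apply Lemma 4.1 to it. By Lemma 3.3(b), its encoder is a round with window $k$.

For the decoder, take two runs whose drafts and outputs agree for $k-1\ge2L+6B$ steps. In each run, the heavy steps lie in one interval of length at most $L$. Removing both intervals leaves at most three intervals, one of which has length at least $2B$. By condition 2, the configurations coincide after that interval, and hence at the end.

So the decoder is also a round with window $k$, and every stage costs two rounds. ∎

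## E Proof of Theorem 5.2

### E.1 Confusion

This subsection holds for every $\Sigma$ and $\Gamma$. Assume that rounds $g_1,\dots,g_R$ are correct on all the words considered. For $0\le j\le R$, put

$$G_j=g_j\circ\dots\circ g_1,\qquad K_j=g_R\circ\dots\circ g_{j+1},$$

with $G_0$ and $K_R$ the identity.

A *child* of $u\in\Sigma^*$ is a word $ua$ with $a\in\Sigma$. Its *output* is the last token of $f(ua)$, and its *$j$-token* is the last token of $G_j(ua)$. We describe a word by the state it reaches. It is *copying* if that state writes its input.

Words $u,u'$ of equal length are *$j$-confused* if

$$K_j|_{G_j(u)}=K_j|_{G_j(u')}.$$

Let $\kappa_u:\Gamma\to\Gamma$ be the action of this residual on one token. By correctness, $\kappa_u$ maps the $j$-token of each child of $u$ to its output. A token $b\in\Sigma$ is *forced at $u$* if it has exactly one preimage under $\kappa_u$. The level $j$ will be clear from context.

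We use four facts.

**(F1)** Children of $j$-confused words that have the same $j$-token are $j$-confused.

**(F2)** Let $b$ be forced at $u$. Among the children of words $j$-confused with $u$, all those with output $b$ have the same $j$-token.

**(F3)** If $u$ is copying, at most $e$ tokens of $\Sigma$ are not forced at $u$. Any $r$ tokens of $\Sigma$ have at most $r+e$ preimages under $\kappa_u$ in total.

**(F4)** Suppose $u,u'$ are $j$-confused, with $j\ge1$, and their last $k$ tokens agree both under $G_j$ and under $G_{j-1}$. Then they are $(j-1)$-confused.

The first two follow from the definitions. Fact (F3) holds because the image of $\kappa_u$ contains $\Sigma$. Fact (F4) follows from Lemma 3.3(a) and the identity

$$K_{j-1}|_{G_{j-1}(u)}=K_j|_{G_j(u)}\circ g_j|_{G_{j-1}(u)}.$$

### E.2 Descending through the Rounds

Suppose the rounds compute the packet task up to length $R(k+8)$. Call a word *blanking* if it is in $S_0$ or $S_1$. A blanking word has one blanking child and one copying child, both with output $0$. A *bad pair at level $j$* consists of a blanking word and a copying word that are $j$-confused.

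**Claim.** A bad pair of length $t$ at level $j\ge1$ yields one of length at most $t+k+6$ at level $j-1$.

Let $u$ be the blanking word of the pair. Let $U_i$ contain the extensions of either word by $i$ tokens on which the machine writes only zeros. We show by induction that the words of $U_i$ are mutually $j$-confused and include both a blanking and a copying word. The copying word makes $0$ forced, by (F3). So all words of $U_{i+1}$ share one $j$-token and are confused, by (F2) and (F1). They include both children of a blanking word.

If $u$ is in $S_0$, take $u0000$ and $u0100$. If it is in $S_1$, take $u000$ and $u100$. We obtain two words in the same $U_i$, with $i\le4$, such that

$$\text{one is in }S_0\text{ and the other is in }S_1\text{ or }E_1.\tag{$*$}$$

We extend them $k$ times, preserving $(*)$ and giving them equal $(j-1)$-tokens. At each step, append $0$ to the word that is not in $S_0$. This moves it to $S_0$, with some $(j-1)$-token $y$. If the two children of the other word share a $(j-1)$-token, they are a bad pair at level $j-1$ and we stop. Otherwise one of them has token $y$, and we take it.

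All these outputs are zero, so the $j$-tokens agree as well. After $k$ steps, (F4) shows that the words are $(j-1)$-confused. If their states are $S_0$ and $E_1$, they are a bad pair.

Otherwise their states are $S_0$ and $S_1$. Consider their four children. If a blanking child and a copying child share a $(j-1)$-token, they are a bad pair. If not, the two copying children share a token, since there are only two tokens. These children are confused and lie in $E_1$ and $E_3$. Appending the forced token $0$ gives a bad pair in $S_0$ and $E_2$. This proves the claim.

All words of equal length are $R$-confused, so the words $0$ and $1$ are a bad pair at level $R$. The claim gives a bad pair at level $0$, of length at most $1+R(k+6)$. By (F2) and (F3), the two children of its blanking word have the same $0$-token. But the $0$-token is the input token itself, a contradiction. We used correctness only up to length $2+R(k+6)\le R(k+8)$. ∎

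## F Proof of Theorem 5.3

### F.1 The Task

Put $c=e+1$ and $D=\gamma+3$. The tokens $0,\dots,c-1$ are *escapes*, and $V=\{c,\dots,2c-1\}$. Since $\sigma\ge2c^3+c$, we can fix

- a map $\pi:\Sigma\to V^2$ taking each value on at least $2c$ non-escapes;
- a surjection $\rho:\Sigma\to V\times\big(\{\text{relay}\}\cup(\{1,2\}\times V^2)\big)$;
- an injection $\ell:\{1,2\}\times\Sigma^D\to\{1,\dots,2\sigma^D\}$.

The machine has four modes and begins in Start.

**Start.** On input $a$, write the first component of $\rho(a)$. According to the second component, enter Relay, or enter Scan with a *tag* $i\in\{1,2\}$ and a pair $(b_1,b_2)\in V^2$.

**Relay.** Copy the input. Return to Start after copying an escape.

**Scan.** Work in cycles of two steps, writing $b_1$ and then $b_2$ regardless of the input. The pair for the next cycle is $\pi(a)$, where $a$ is the token read at step $i$ of the current cycle. Keep a register of the last $D$ tokens read in this scan, initially $0^D$. On an escape, write the scheduled token, update the register, and enter Copy with count $\ell(i,\text{register})$.

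**Copy.** Copy as many tokens as the count specifies, then return to Start.

Put $C_0=D+2\sigma^D$ and $C=C_0+5$. Suppose that $R$ rounds are correct up to length $R(k+C)$. We use the notation of Appendix E.1.

A pair $(b_1,b_2)\in V^2$ is *forced* at a Relay word $w$ if $b_1$ is forced at $w$ and $b_2$ is forced at $wb_1$. Such a pair always exists, by (F3), because $|V|>e$ and $V$ contains no escape.

A *lock at level $j$* consists of three $j$-confused words. One is a Relay word $w$. The other two are in Scan, with tags 1 and 2, at the start of a cycle, and they hold the same pair, which is forced at $w$.

A *seed at level $j$* consists of two $j$-confused words that are either in Scan with different tags, or distinct children of one Scan word.

### F.2 From a Seed to a Lock

**Lemma F.1.** *A seed of length $t$ at level $j$ yields a lock of length at most $t+C_0$ at level $j$. The words of the lock extend a seed word through exactly one further visit to Start.*

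*Proof.* Tokens of children and confusion refer to level $j$. We first find two distinct confused words, each equal to or extending a seed word, that have both just left the current scan on an escape. Call this *success*. A set of mutually confused words may be in one of three situations.

*(I) It contains a copying word and two Scan words.* The Scan words have $2c$ escape children, all with outputs in $V$. By (F3), these children use at most $c+e=2c-1$ tokens. Two share a token, which is success by (F1).

*(II) It contains a copying word and a Scan word.* The children of the Scan word have the same output, so they use at most $c$ tokens. If two escape children share a token, we have success. Otherwise every token in use belongs to an escape child. There are $\sigma-c>c$ other children, so two of them share a token with each other and with an escape child. These three are in situation (I).

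*(III) It contains $s\ge2$ Scan words.* If one of their escape children shares a token with another of their children, we have success or situation (II). Otherwise $sc\le\gamma$, and the $s(\sigma-c)$ non-escape children use at most

$$\gamma-sc\le\sigma-c-1$$

tokens. More than $s$ of them share a token, which gives (III) with a larger $s$. This can happen at most $\gamma-1$ times.

A seed is already a success, or is in situation (II) or (III). So success occurs within $\gamma+2$ further steps. The two resulting words have different tags, or differ within the last $D$ tokens of their scan. Their counts are therefore different, say $r<r'$.

Append a forced token to both words, $r$ times. Such tokens exist by (F3), and the words stay confused by (F1) and (F2). Now one word $v$ is in Start and the other is still copying. Hence some $b\in V$ is forced at $v$, and all children of $v$ with output $b$ are confused.

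Since $\rho$ is onto, these children include a Relay word $w$. They also include Scan words of both tags holding a given pair forced at $w$. This is a lock. We added at most $\gamma+2+2\sigma^D+1=C_0$ tokens. ∎

### F.3 From a Lock to a Seed One Level Down

**Lemma F.2.** *A lock of length $t$ at level $j\ge1$ yields a seed of length at most $t+k$ at level $j-1$, with no further visit to Start.*

*Proof.* We extend the three words together so that they form a lock at the start of every cycle. Let $w$ be the Relay word and $(b_1,b_2)$ the current pair. Choose a pair $\beta$ forced at $wb_1b_2$.

Consider step $i\in\{1,2\}$ of the cycle. If either Scan word has two children with the same $(j-1)$-token, these children form a seed and we stop.

Otherwise, the Scan word with tag $i$ has at least $2c$ non-escape inputs $a$ with $\pi(a)=\beta$, and they give distinct $(j-1)$-tokens. The non-escape children of the other Scan word use all but

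$$\gamma-(\sigma-c)=2c-1$$

tokens. So we can extend both Scan words by non-escapes with equal $(j-1)$-tokens, in such a way that the word with tag $i$ selects $\beta$. Extend the Relay word by $b_i$.

All three words write the forced token $b_i$. They therefore have the same $j$-token and remain $j$-confused. After the two steps, both Scan words hold $\beta$, and we again have a lock.

If we do not stop within $k$ steps, (F4) shows that the two Scan words are $(j-1)$-confused. Their tags differ, so they form a seed. ∎

### F.4 Combining the Lemmas

At level $R$, all words of equal length are confused and every token is forced. Three children of the empty word therefore form a lock. Applying Lemmas F.2 and F.1 in turn, $R$ times, gives a lock at level $0$ of length at most $1+R(k+C_0)$.

Every child of one of its Scan words writes the same forced token. By (F2), these children all have the same $0$-token, which is impossible.

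Choosing forced pairs requires correctness at most four steps ahead. So we used correctness only up to length $5+R(k+C_0)\le R(k+C)$. ∎

## G Proof of Theorem 6.1

Take the machine of Appendix F with $e=0$. Its only escape is $0$, and $V=\{1\}$. Let $f_m$ follow this machine, except that on reaching Start for the $(m+1)$-th time it copies forever. The initial state counts as the first visit.

**Lower bound.** Against $R$ rounds, the argument of Appendix F uses only words with at most $R+1$ visits to Start. It applies unchanged to $f_m$ when $R+1\le m$. So $f_m$ needs at least $m$ rounds.

**Upper bound.** An *episode* is a Start step together with the scan that follows it, if any, including that scan's escape. The task $f_m$ writes $1$ during the first $m$ episodes and copies elsewhere.

Let stage $i$ write $1$ during episode $i$ and copy elsewhere. Applying stages $m,m-1,\dots,1$ computes $f_m$, since each stage finds the text unchanged through the end of its episode. We show that a stage takes two rounds.

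A machine for stage $i$ has copying states that locate the episode, a Start state, a single scan state, and a final copying state. Take its encoder and decoder from Lemma 4.1, and suspend the frames during the episode:

- At the Start step, the encoder copies its input.
- In the scan, the encoder writes $0$ for a non-escape and $1$ for the escape.
- The decoder follows the state from these tokens and writes $1$.
- After the episode, both begin a new frame in the final copying state.

A run has at most five consecutive phases: framed steps, the Start step, non-escape scan steps, the escape step, and framed steps again.

Take two runs whose drafts agree for $18B$ steps, and whose inputs or outputs also agree throughout those steps. There are at most eight phase boundaries in total. So on some interval of $2B$ steps, each run stays in one phase, which must be a framed phase or the scan.

If both runs are framed, their states are light, and Lemma 4.1 gives equal configurations. If both are scanning, they are in the same state. The mixed case is impossible. A framed interval contains a step at which input, draft and output are equal, whereas at every non-escape scan step the draft differs from both the input and the output.

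Once the runs reach the same state, their common draft keeps them together. By Lemma 3.3(b), the encoder and decoder are rounds with window $18B+1$. Hence $f_m\in\mathcal W_{2m}$.

**Strictness.** The identity is a round, so $\mathcal W_R\subseteq\mathcal W_{R+1}$. If equality held, composing with one more round would give $\mathcal W_{R+1}=\mathcal W_{R+2}$, and so on. This contradicts $f_{R+1}\in\mathcal W_{2R+2}\setminus\mathcal W_R$. ∎

## H Proof of Corollary 6.2

Both machines can be returned to their initial state, from any state, within $C$ steps. Suppose an input prefix ends in the initial state. The residual of each round at the corresponding draft is again a position-aware round with window $k$, because the fixed prefix can be built into its rule.

Theorem 5.2 or 5.3, applied to these residuals, gives a continuation of length at most $R(k+C)$ that contains an error. Append it, and then return the machine to its initial state. The resulting segment has length at most $R(k+2C)$. Repeating this gives the required infinite input. ∎
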